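\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{Lazy Mirror Descent-Type Algorithms for Variational Inequalities with Many Functional Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Lazy Mirror Descent for VIs with Many Functional Constraints}
\institute{}
\maketitle

\begin{abstract}
Equilibrium problems often come with a large number $m$ of convex functional constraints, and evaluating them can dominate the cost of a solution. We propose a randomized switching method for monotone variational inequalities that seldom evaluates all the constraints. For a bounded operator and Lipschitz constraints, it finds an $\varepsilon$-solution with $O(\varepsilon^{-2})$ operator calls and $\widetilde O(m\varepsilon^{-2/3}+\varepsilon^{-2})$ evaluations of individual constraints, in place of $O(m\varepsilon^{-2})$. For a Lipschitz operator and smooth constraints, it uses $O(\varepsilon^{-1})$ operator calls and $\widetilde O(m\varepsilon^{-1/3}+\sqrt{m/\varepsilon})$ constraint evaluations, in place of $O(m\varepsilon^{-1/2})$. These counts are expectations, while the output is always correct. The analysis covers all H\"older classes in between and any prox-function, and it needs neither Slater's condition nor Lagrange multipliers. The number of constraint evaluations is optimal up to logarithms for every $m$ and every H\"older exponent. As a special case, we close the gap between the known upper and lower bounds for minimizing the maximum of $m$ smooth convex functions.

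\keywords{Variational inequality \and Functional constraints \and Mirror descent \and Monotone operator \and Oracle complexity.}
\end{abstract}

\section*{Introduction}

Monotone variational inequalities (VIs) give a common language for convex minimization, saddle point problems and equilibrium models \cite{FP}. On a simple feasible set they are well understood. The extragradient method \cite{Kor} and its non-Euclidean form, Mirror Prox \cite{Nem}, reach accuracy $\varepsilon$ with $O(\varepsilon^{-1})$ calls to a Lipschitz operator. For a $\nu$-H\"older operator the count is $O(\varepsilon^{-2/(1+\nu)})$ \cite{Nem,UMP}.

The problem is harder when the feasible set is cut out by convex inequalities $g_i(x)\le0$, $i=1,\dots,m$. Alkousa, Stonyakin, Alashqar and Ablaev \cite{Src} apply Polyak's switching rule \cite{Pol} to bounded operators and Lipschitz constraints. Their mirror descent methods make $O(\varepsilon^{-2})$ steps, and each productive step reads all $m$ constraints, also in the variant designed for large $m$. Zhang, He and Muehlebach \cite{ZHM} obtain the same rate with a primal method for smooth constraints. For Lipschitz operators, Yao et al.\ \cite{Yao} reach gap $\varepsilon$ in $O(\varepsilon^{-1})$ primal steps, but their bound on the violation does not tend to zero. Boob, Deng and Khalafi \cite{BDK} control both errors in $O(\varepsilon^{-1})$ steps for smooth data, provided that multipliers exist. The best result we know in the smooth case is due to Wu, Luo and Ouyang \cite{WLO}. Under Slater's condition they use $O(\varepsilon^{-1})$ operator calls and $O(\varepsilon^{-1/2})$ evaluations of the whole Jacobian.

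Evaluations of individual functions have been counted closely for the simpler problem of minimizing $\max_i g_i$. Carmon, Jambulapati, Jin and Sidford \cite{Ball21} proved the lower bounds $\Omega(m\varepsilon^{-2/3}+\varepsilon^{-2})$ for Lipschitz functions and $\Omega(m\varepsilon^{-1/3}+\sqrt{m/\varepsilon})$ for smooth ones. The first was attained in \cite{Asi}. For smooth functions the known upper bounds are $O(m\varepsilon^{-1/2})$ and $\widetilde O(m\varepsilon^{-2/3}+\sqrt m\,\varepsilon^{-1})$, see \cite{Ball21}, and $\widetilde O(m\varepsilon^{-1/3}+\varepsilon^{-2})$ \cite{Ball24}. They leave a polynomial gap for intermediate $m$.

In this paper we attain both lower bounds, up to logarithms, for the more general problem of constrained VIs. At the same time the operator is called only as often as in Mirror Prox, and the feasible set is only required to be nonempty. The main result is Theorem \ref{th:main}, and Table \ref{tab} shows its two extreme cases.

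\begin{table}[h]
\centering
\caption{Orders of the oracle counts when all problem constants are one. Logarithms are omitted from our constraint counts. For the first row see Example \ref{ex}.}\label{tab}
\small
\begin{tabular}{|l|c|c|c|c|}
\hline
Data & Method & Calls to $F$ & Calls to single $g_i$ & Multipliers\\ \hline
$F$ bounded, & \cite{Src} & $\varepsilon^{-2}$ & $m\varepsilon^{-2}$ & not needed\\
$g_i$ Lipschitz & Theorem \ref{th:main} & $\varepsilon^{-2}$ & $m\varepsilon^{-2/3}+\varepsilon^{-2}$ & not needed\\ \hline
$F$ Lipschitz, & \cite{BDK} & $\varepsilon^{-1}$ & $m\varepsilon^{-1}$ & needed\\
$g_i$ smooth & \cite{WLO} & $\varepsilon^{-1}$ & $m\varepsilon^{-1/2}$ & needed\\
 & Theorem \ref{th:main} & $\varepsilon^{-1}$ & $m\varepsilon^{-1/3}+\sqrt{m/\varepsilon}$ & not needed\\ \hline
\end{tabular}
\end{table}

Several ingredients are borrowed. Working with a softmax \cite{Nes05} of contracted functions inside small balls is the idea of ball acceleration \cite{Ball20,Ball21,Ball24}, and \cite{Ball24} names its combination with variance reduction in larger balls as future work. Our basic step is composite dual averaging \cite{Nes09,Xiao}. Refreshing one affine lower model at a time comes from SDCA and MISO \cite{SDCA,MISO}. Separate counts for two oracles are the aim of sliding methods \cite{LO,WLO}. H\"older continuity is handled as in \cite{Nes15}, and a search over multipliers appears in \cite{Xu}. We add two devices. The first is a merging step, which makes a single potential pay whenever the iterate leaves a region where stored oracle answers are accurate. The second is a sampling rule whose gain in that potential pays for the error of the softmax model.

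Section \ref{s:fund} fixes the setting, and Section \ref{s:alg} describes two algorithms, the second of which calls the first. Their guarantees are stated in Section \ref{s:an}, and the matching lower bound in Section \ref{s:low}. After the conclusion, two appendices give the proofs.

\section{Fundamentals}\label{s:fund}

We work in a finite-dimensional space $\mathbf E$ with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. The set $Q\subset\mathbf E$ is convex and compact, of diameter $D$. The prox-function $\psi$ is differentiable and $1$-strongly convex on $Q$, so that
\[
V(x,y)=\psi(x)-\psi(y)-\ip{\nabla\psi(y)}{x-y}\ge\tfrac12\|x-y\|^2 .
\]
We fix $x_0\in Q$ and $R>0$ with $V(x,x_0)\le R^2$ on $Q$. The next fact follows at once from the first-order optimality condition.

\begin{lemma}\label{l:basic}
Let $W-\psi$ be convex and differentiable on $Q$, and let $y$ minimize $W$ on $Q$. Then $W(x)\ge W(y)+\frac12\|x-y\|^2$ on $Q$. Moreover, $y$ minimizes on $Q$ every convex differentiable function that has the same gradient as $W$ at $y$.
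\end{lemma}

The operator $F:Q\to\mathbf E^*$ is monotone. For some $\nu\in[0,1]$ it satisfies
\begin{equation}\label{aF}
\|F(x)\|_*\le L_F,\qquad \|F(x)-F(y)\|_*\le L_\nu\|x-y\|^\nu\qquad\forall x,y\in Q .
\end{equation}
The functions $g_1,\dots,g_m:\mathbf E\to\mathbb R$ are convex, with subgradients $\nabla g_i$. For some $\mu\in[0,1]$, all $x\in Q$ and all $z\in\mathbf E$ they satisfy
\begin{equation}\label{ag}
\|\nabla g_i(x)\|_*\le M_g,\qquad g_i(z)-g_i(x)-\ip{\nabla g_i(x)}{z-x}\le H_\mu\|z-x\|^{1+\mu}.
\end{equation}
The four constants are positive and known. The setting of \cite{Src} is the case $\nu=\mu=0$, $L_0=2L_F$, $H_0=2M_g$. In that case a function given only on $Q$ is extended to $\mathbf E$ as the supremum of its linearizations at the points of $Q$.

Put $g=\max_i g_i$, $g_+=\max\{g,0\}$ and $X=\{x\in Q: g(x)\le0\}$. Assuming $X\ne\emptyset$, we consider the problem
\begin{equation}\label{vi}
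\text{find } x^*\in X \text{ such that } \ip{F(x)}{x^*-x}\le0\quad\forall x\in X .
\end{equation}

\begin{definition}
A point $\widehat x\in Q$ is an $(\varepsilon,\eta)$-solution of \eqref{vi} if $g(\widehat x)\le\eta$ and $\ip{F(x)}{\widehat x-x}\le\varepsilon$ for all $x\in X$.
\end{definition}

Feasible test points are also used in \cite{BDK,WLO,ZHM}. In \cite{Src} the test point runs over all of $Q$, which in general asks too much.

\begin{example}\label{ex}
Let $Q=[-1,1]$, $F\equiv1$ and $g(x)=-x$. If $g(\widehat x)\le\varepsilon$, then $\ip{F(-1)}{\widehat x+1}\ge1-\varepsilon$. For $\varepsilon<1/2$, the guarantee attached in \cite{Src} to the first stopping criterion therefore cannot be met. The additional error term attached to the second criterion is at least $1-2\varepsilon$. That term disappears from the proofs of \cite{Src} when only $x\in X$ is tested, and Table \ref{tab} credits those methods with the resulting bound.
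\end{example}

An \emph{operator call} returns $F(x)$. A \emph{constraint call} returns $g_i(x)$ and $\nabla g_i(x)$ for one index $i$ and one point $x\in Q$. Auxiliary convex problems built from $\psi$ and stored answers need no calls, and we assume that they are solved exactly. The number of constraint calls will be expressed through
\[
\mathcal N_\mu(m,\kappa)=m+m\,\kappa^{\frac{2}{3(1+\mu)}}+\left(m^{\mu}\kappa\right)^{\frac{2}{1+3\mu}} .
\]
The constants in $O(\cdot)$ are absolute, and $\widetilde O(\cdot)$ also hides logarithms.

\section{Lazy Mirror Descent Type Algorithms for VIs with Functional Constraints}\label{s:alg}

Algorithm \ref{alg1} treats a penalized problem. Given $\delta>0$, it looks for $\bar x\in Q$ with
\[
\ip{F(x)}{\bar x-x}+g(\bar x)-g(x)\le O(\delta)\qquad\forall x\in Q .
\]
Algorithm \ref{alg2} solves \eqref{vi} by applying it to a few multiples of $F$.

\paragraph{Parameters.}
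Let $\Gamma=L_F+M_g$ and
\begin{gather*}
\kappa_F=\frac{L_\nu R^{1+\nu}}{\delta},\qquad \kappa_g=\frac{H_\mu R^{1+\mu}}{\delta},\qquad K=\kappa_g^{\frac1{1+\mu}},\\
\Lambda=\ln\Big(3+m+\kappa_F+\kappa_g+\frac{2\Gamma R}{\delta}\Big),\qquad
\tau=\min\Big\{\frac12,\;K^{-\frac23},\;\Big(\frac{m\Lambda^3}{K^2}\Big)^{\frac{1+\mu}{1+3\mu}}\Big\}.
\end{gather*}
There are $N=\lceil\Lambda/\tau\rceil$ stages. Set $A=R^2/\delta$, $A_k=(1-\tau)^{N-k}A$ and
\begin{gather*}
r=R\,\kappa_F^{-\frac1{1+\nu}},\qquad \rho=\frac{R}{2\tau K\Lambda},\qquad \gamma=\frac{\delta}{\tau\Lambda},\qquad \mathcal L=\frac{\tau^{\frac{2\mu}{1+\mu}}K^2}{A},\\
\bar h=\min\Big\{\frac{\delta}{\Gamma^2},\;\frac{r^2}{2\delta},\;\frac1{64\mathcal L}\Big\}.
\end{gather*}
We use the softmax functions
\[
S(z)=\gamma\ln\sum_{i=1}^m\exp(z_i/\gamma)\quad(z\in\mathbb R^m),\qquad
G(x)=\frac\delta\Lambda\ln\sum_{i=1}^m\exp\big(\Lambda g_i(x)/\delta\big).
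\]
The function $S$ is convex and nondecreasing in each argument, and $\nabla S(z)$ is a probability vector. The function $G$ is convex and $M_g$-Lipschitz on $Q$, and $g\le G\le g+\delta$.

Stage $k$ starts from a point $\bar x_{k-1}\in Q$ and works with the contracted functions
\[
f_i(x)=\tau^{-1}g_i(T_k(x)),\qquad T_k(x)=(1-\tau)\bar x_{k-1}+\tau x .
\]
For $y\in Q$, one constraint call gives the linearization
\[
f_i[y](x)=f_i(y)+\ip{\nabla g_i(T_k(y))}{x-y}.
\]

\paragraph{State.}
The algorithm stores an affine function $\ell$, a number $b\ge0$ and affine models $c=(c_1,\dots,c_m)$ of $f_1,\dots,f_m$. They define
\[
W(x)=V(x,x_0)+\ell(x)+b\,S(c(x)),\qquad y=\arg\min_Q W,\qquad W_*=W(y).
\]
The iterate $y$ and the potential $W_*$ always refer to the current $W$. There are also two anchors $u,w\in Q$. The value $F(u)$ is reused while $\|y-u\|\le r$, and the models are reused while $\|y-w\|\le\rho$. A \emph{productive} step adds $y$ to the output average with some weight $h$. The \emph{non-productive} steps are made of the following operations.

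\begin{itemize}
\item \textsc{Close}: add to $\ell$ the linearization of $b\,S(c(\cdot))$ at $y$, and set $b:=0$.
\item \textsc{Merge}$(z)$, where $z$ is one of the anchors: find $z'=\arg\min_Q\{W+V(\cdot,z)\}$, add the affine function $V(\cdot,z)-V(\cdot,z')$ to $\ell$, and set $z:=z'$.
\item \textsc{Renew}: let $\alpha$ be the total weight of the productive steps since the previous \textsc{Renew} (or the start), and let $\bar u$ be the weighted mean of their iterates ($\bar u=u$ if $\alpha=0$). Add $\alpha\ip{F(\bar u)-F(u)}{\cdot-\bar u}$ to $\ell$, perform \textsc{Merge}$(u)$, evaluate $F$ at the new $u$, and set $\alpha:=0$.
\end{itemize}

\begin{algorithm}[h!]
\caption{Lazy mirror descent for the penalized VI.}\label{alg1}
\begin{algorithmic}[1]
\REQUIRE $\delta>0$, $x_0$, $R$, and the constants in \eqref{aF} and \eqref{ag}.
\STATE $\ell:=0$, $c:=0$, $b:=0$, $\alpha:=0$, $t:=0$, $u:=w:=\bar x_0:=x_0$. Evaluate $F(u)$.
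\FOR{$k=1,\dots,N$}
\STATE $a:=\tau A_k$, $I_k:=\emptyset$.
\WHILE{$a>0$}
\IF{$\|y-u\|>r$ or $\alpha\ge r^2/(2\delta)$}
\STATE \textsc{Renew}.
\ELSIF{$\|y-w\|>\rho$}
\STATE \textsc{Close}, then \textsc{Merge}$(w)$.
\ELSE
\IF{$b=0$}
\STATE $h:=\min\{\bar h,a\}$, \ $c_i:=f_i[y]$ for all $i$, \ $c^+:=c$.
\ELSE
\STATE $h:=\min\{\bar h,\,b/(8m),\,a\}$, \ $p:=\nabla S(c(y))$, \ $c^+:=c$.
\STATE $\theta_i:=\big(1+8\mathcal L(b+h)p_i\big)^{-1}$ and $\pi_i:=4h/\big((b+h)\theta_i\big)$ for all $i$.
\STATE Draw at most one index, index $i$ with probability $\pi_i$.
\STATE If $i$ is drawn, compute $f_i[y]$. If moreover $f_i(y)-c_i(y)>\delta$, set $c_i^+:=(1-\theta_i)c_i+\theta_if_i[y]$.
\ENDIF
\STATE $t:=t+1$, \ $y_t:=y$, \ $h_t:=h$, \ $s_t:=S(c(y))$. Add $t$ to $I_k$.
\STATE $\ell:=\ell+h\big(\ip{F(u)}{\cdot-y_t}-s_t\big)$, \ $c:=c^+$, \ $b:=b+h$, \ $\alpha:=\alpha+h$, \ $a:=a-h$.
\ENDIF
\ENDWHILE
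\STATE \textsc{Close}. Set $\bar x_k:=(1-\tau)\bar x_{k-1}+A_k^{-1}\sum_{t\in I_k}h_ty_t$ and compute $G(\bar x_k)$.
\ENDFOR
\STATE \textsc{Renew}. Set $Z:=\sum_{k=1}^NA_kG(\bar x_k)-\sum_th_ts_t$.
\ENSURE $\bar x=\bar x_N$ and $\mathcal E=5\delta+(Z-W_*)/A$.
\end{algorithmic}
\end{algorithm}

The draw is well defined, because
\begin{equation}\label{pi}
\sum_{i=1}^m\pi_i=\frac{4mh}{b+h}+32\mathcal Lh\le1 .
\end{equation}

For the second algorithm let
\[
n=\max\{1,\lceil\log_2(L_FD/\varepsilon)\rceil\},\qquad \lambda_j=2^{j+1}\varepsilon/\eta\quad(j=0,\dots,n).
\]
To \emph{compute $z_j$} means the following. Run Algorithm \ref{alg1} with $\delta=\eta/40$, the operator $F/\lambda_j$ and the $m+1$ functions $0,g_1,\dots,g_m$. Repeat independently until $\mathcal E\le20\delta$, and let $z_j$ be the last output.

\begin{algorithm}[h!]
\caption{Lazy mirror descent for VIs with functional constraints.}\label{alg2}
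\begin{algorithmic}[1]
\REQUIRE $\varepsilon,\eta>0$, $x_0$, $R$, $D$, and the constants in \eqref{aF} and \eqref{ag}.
\STATE Compute $z_0$. If $g(z_0)\le\eta$, stop with $\widehat x=z_0$ and $\widehat\lambda=\lambda_0$.
\STATE Compute $z_n$. By bisection on the index, computing each point at most once, find $j\in\{1,\dots,n\}$ with $g(z_{j-1})>\eta\ge g(z_j)$.
\STATE Find $\vartheta\in[0,1]$ with $\vartheta g_+(z_{j-1})+(1-\vartheta)g_+(z_j)=\eta$.
\ENSURE $\widehat x=\vartheta z_{j-1}+(1-\vartheta)z_j$ and $\widehat\lambda=\lambda_j$.
\end{algorithmic}
\end{algorithm}

\section{Analysis of the proposed algorithms}\label{s:an}

Throughout this section $F$ is monotone, and \eqref{aF} and \eqref{ag} hold.

\subsection{Analysis of Algorithm \ref{alg1}}

\begin{theorem}\label{th:pen}
Algorithm \ref{alg1} stops after a bounded number of operations. On every run, $\mathcal E>0$ and
\begin{equation}\label{cert}
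\ip{F(x)}{\bar x-x}+g(\bar x)-g(x)\le\mathcal E\qquad\forall x\in Q .
\end{equation}
Moreover, $\Ex\,\mathcal E\le10\delta$, and
\begin{enumerate}
\item the expected number of operator calls is at most $3+112\,\kappa_F^{2/(1+\nu)}$;
\item the expected number of constraint calls is $O\big(\mathcal N_\mu(m\Lambda^3,\kappa_g)\big)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Subsection \ref{p:pen}.
\end{proof}

\begin{remark}\label{r:repeat}
By Markov's inequality, $\mathcal E\le20\delta$ with probability at least $1/2$. Suppose that we repeat the algorithm until this happens. The $j$-th run takes place with probability at most $2^{1-j}$, and its cost is independent of the earlier runs. So the expected counts at most double.
\end{remark}

\begin{remark}
Take $F=0$, with $\nu=0$ and $L_F=L_0=\delta/R$, and take $\mu=1$. Then the maximum of $m$ smooth convex functions is minimized to accuracy $20\delta$ with
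\[
\widetilde O\Big(m+m\,(H_1R^2/\delta)^{1/3}+\sqrt{mH_1R^2/\delta}\Big)
\]
calls in expectation, and $M_g$ enters only the logarithms. This matches the lower bound of \cite{Ball21}. With unit constants and $m=1/\delta$, for instance, it is $\widetilde O(\delta^{-4/3})$, whereas the best upper bound in \cite[Table 1]{Ball24} is $O(\delta^{-3/2})$.
\end{remark}

\subsection{Analysis of Algorithm \ref{alg2}}

Put
\[
\widehat\kappa_F=\frac{L_\nu R^{1+\nu}}{\varepsilon},\quad \widehat\kappa_g=\frac{H_\mu R^{1+\mu}}{\eta},\quad
\widehat\Lambda=\ln\Big(3+m+\widehat\kappa_F+\widehat\kappa_g+\frac{L_FR}{\varepsilon}+\frac{M_gR}{\eta}\Big).
\]

\begin{theorem}\label{th:main}
Let $X\neq\emptyset$ and $\varepsilon,\eta>0$. Algorithm \ref{alg2} stops with probability one, and its output always satisfies
\begin{equation}\label{out}
g(\widehat x)\le\eta,\qquad \ip{F(x)}{\widehat x-x}\le\varepsilon+\widehat\lambda\,g_+(x)\quad\forall x\in Q .
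\end{equation}
In particular, $\widehat x$ is an $(\varepsilon,\eta)$-solution of \eqref{vi}. Moreover,
\begin{enumerate}
\item the expected number of operator calls is $O\big(\widehat\kappa_F^{\,2/(1+\nu)}+\ln(2n)\big)$;
\item the expected number of constraint calls is $O\big(\mathcal N_\mu(m\widehat\Lambda^3,\widehat\kappa_g)\ln(2n)\big)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Subsection \ref{p:main}.
\end{proof}

\begin{remark}
The quantity $\ln(2n)$ is doubly logarithmic in $L_FD/\varepsilon$. The operator count does not depend on the constraints or on $\eta$, and the constraint count depends on $F$ and $\varepsilon$ only through logarithms. In the setting of \cite{Src} the two counts are
\[
O\Big(1+\frac{L_F^2R^2}{\varepsilon^2}\Big)\qquad\text{and}\qquad
\widetilde O\Big(m+m\Big(\frac{M_gR}{\eta}\Big)^{2/3}+\frac{M_g^2R^2}{\eta^2}\Big).
\]
\end{remark}

\begin{remark}
In \cite{WLO} the Euclidean norm of the vector of violations must be at most $\varepsilon$, and smoothness is measured by $B=(\sum_iB_i^2)^{1/2}$, where $B_i>0$ is a Lipschitz constant of $\nabla g_i$. Our gain persists in these terms. Apply Theorem \ref{th:main} to the functions $g_i/B_i$, with $H_1=1/2$ and $\eta=\varepsilon/B$. Then $g_i(\widehat x)\le\varepsilon B_i/B$, so their criterion holds, and the constraint count is
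\[
\widetilde O\Big(m+m(BR^2/\varepsilon)^{1/3}+\sqrt{mBR^2/\varepsilon}\Big).
\]
\end{remark}

\section{Optimality for VIs with many functional constraints}\label{s:low}

We rely on the following result, stated for the unit ball and unit accuracy.

\begin{proposition}[{\cite[Theorem 3]{Ball21}}]\label{pr:low}
There is an absolute constant $c_0>0$ with the following property. Let $m\ge1$ and $M,L\ge1/c_0$. For every randomized algorithm that queries values and gradients of single functions, there are a dimension $d$ and convex $M$-Lipschitz functions $\varphi_1,\dots,\varphi_m$ with $L$-Lipschitz gradients on the Euclidean unit ball of $\mathbb R^d$ such that, with probability at least $1/2$, the first
\[
c_0\Big(m\min\{M^{2/3},L^{1/3}\}+\min\{M^2,\sqrt{mL}\}\Big)
\]
query points all have error at least $1$ for the minimization of $\max_i\varphi_i$ on that ball.
\end{proposition}

The functions constructed in \cite{Ball21} are restrictions of convex functions on $\mathbb R^d$ with the same constants. Suitable choices of $M$ and $L$ give every H\"older exponent.

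\begin{theorem}\label{th:low}
There are absolute constants $c_1,\kappa_0>0$ with the following property. Let $\mu\in[0,1]$, $m\ge1$, $\kappa\ge\kappa_0$ and $\varepsilon,\eta>0$. Every randomized algorithm that always returns an $(\varepsilon,\eta)$-solution makes at least $c_1\mathcal N_\mu(m,\kappa)$ constraint calls in expectation on some Euclidean instance with $\widehat\kappa_g=\kappa$. The operator of this instance is a known constant, and $\widehat\Lambda+n=O(\ln(m\kappa))$.
\end{theorem}
\begin{proof}
See Section \ref{p:low}.
\end{proof}

Thus the constraint count of Theorem \ref{th:main} is optimal among dimension-free bounds, up to logarithmic factors.

\section{Conclusion}

We have determined, up to logarithms, how many evaluations of individual constraints a monotone VI requires, for any number of constraints and any H\"older smoothness. One algorithm attains this number together with the operator count of Mirror Prox, up to an additive double logarithm, and it needs no constraint qualification.

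These are statements about oracle calls and not about running time. Each auxiliary problem contains a softmax of $m$ affine functions, so it costs more than a mirror step, and even for smooth data a run makes on the order of $\Gamma^2R^2/\delta^2$ steps or more. Because of the logarithms, the constraint count gives no gain for bounded $m$ where the earlier methods apply. Unlike \cite{WLO}, we need the smoothness constants as input, and for $\mu>0$ we use \eqref{ag} at points $z$ outside $Q$.

\section{Appendix 1: The Proofs of Theorems in Section \ref{s:an}}

\subsection{Auxiliary lemmas}

An \emph{epoch} is a maximal sequence of productive steps with no \textsc{Close} between them. During an epoch the stage and the anchor $w$ are fixed, and $b$ is the total weight of the steps of the epoch made so far. So $b=0$ exactly at its first step. For $t\in I_k$ put
\[
\Phi_t(x)=S(f_1(x),\dots,f_m(x))=\tau^{-1}G(T_k(x)),\qquad \Delta_t=\Phi_t(y_t)-s_t .
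\]
We write $\Ex_t$ for the expectation given everything that precedes the draw in step $t$.

\begin{lemma}\label{l:model}
Throughout an epoch, $c_i\le f_i$ on $\mathbf E$ and $\|\nabla c_i\|_*\le M_g$. At a productive step $t$, before $c$ is replaced by $c^+$, write $f_i[y](x)-c_i(x)=e_i+\ip{d_i}{x-y}$ and $p=\nabla S(c(y))$. Then
\[
0\le e_i\le\gamma,\qquad \|d_i\|_*^2\le4\mathcal L(e_i+\delta),\qquad \Delta_t\le\min\Big\{\gamma,\;2\sum_ip_ie_i\Big\}.
\]
\end{lemma}

\begin{proof}
By \eqref{ag}, for $y'\in Q$ and $x\in\mathbf E$,
\begin{equation}\label{hold}
0\le f_i(x)-f_i[y'](x)\le\tau^\mu H_\mu\|x-y'\|^{1+\mu}.
\end{equation}
Each $c_i$ is a convex combination of functions $f_i[y']$, where $y'$ runs over productive iterates of the epoch. This proves the first sentence. These iterates, and $y$, lie within $\rho$ of $w$. Since $e_i=f_i(y)-c_i(y)$, we get
\[
0\le e_i\le\tau^\mu H_\mu(2\rho)^{1+\mu}=\frac{\delta}{\tau\Lambda^{1+\mu}}\le\gamma .
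\]

Let $q=R/(K\tau^{\mu/(1+\mu)})$, so that $\tau^\mu H_\mu q^{1+\mu}=\delta$ and $\mathcal L=\delta/q^2$. Separating the cases $\xi\le q$ and $\xi>q$ shows that $\tau^\mu H_\mu\xi^{1+\mu}\le\delta+\mathcal L\xi^2$ for all $\xi\ge0$. By \eqref{hold},
\[
c_i(x)\le f_i(x)\le f_i[y](x)+\delta+\mathcal L\|x-y\|^2 .
\]
In other words, $-\ip{d_i}{x-y}-\mathcal L\|x-y\|^2\le e_i+\delta$. The supremum of the left side over $x\in\mathbf E$ is $\|d_i\|_*^2/(4\mathcal L)$.

Finally, $\Delta_t=\gamma\ln\sum_ip_i\exp(e_i/\gamma)\le\gamma$. The other bound on $\Delta_t$ follows from $\exp\xi\le1+2\xi$ on $[0,1]$ and $\ln(1+\xi)\le\xi$. \qed
\end{proof}

\begin{lemma}\label{l:gain}
The operations change the potential as follows, where $y,u,w,\alpha$ are the values before the operation.
\begin{enumerate}
\item[(a)] \textsc{Close} changes neither $y$ nor $W_*$.
\item[(b)] \textsc{Merge}$(w)$ adds at least $\frac14\|y-w\|^2$ to $W_*$.
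\item[(c)] \textsc{Renew} adds at least $\frac16\|y-u\|^2-2\alpha\delta$ to $W_*$.
\item[(d)] Productive step $t$ adds at least $\zeta_t-h_t\delta$ to $W_*$, for a random variable $\zeta_t\ge0$ with $\Ex_t\zeta_t\ge h_t(\Delta_t-2\delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The value and the gradient of $W$ at $y$ are preserved, so Lemma \ref{l:basic} applies.

(b) After \textsc{Merge}$(z)$ the function is $W+V(\cdot,z)-V(\cdot,z')$. It is convex, and at $z'$ it has the same value and gradient as $W+V(\cdot,z)$. By Lemma \ref{l:basic}, the new potential equals $\min_Q\{W+V(\cdot,z)\}$. For $z=w$ this is at least
\[
W_*+\min_x\big\{\tfrac12\|x-y\|^2+\tfrac12\|x-w\|^2\big\}\ge W_*+\tfrac14\|y-w\|^2 .
\]

(c) A productive step starts with $\alpha<r^2/(2\delta)$ and has $h\le r^2/(2\delta)$. Hence $\alpha\le r^2/\delta$ at all times. The iterates averaged in $\bar u$ lie within $r$ of $u$, so $\|\bar u-u\|\le r$ and $\|F(\bar u)-F(u)\|_*\le L_\nu r^\nu=\delta/r$. Therefore
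\begin{align*}
\alpha\ip{F(\bar u)-F(u)}{x-\bar u}&\ge-\frac{\alpha\delta}{r}\|x-u\|-\alpha\delta\\
&\ge-\frac14\|x-u\|^2-\frac{\alpha^2\delta^2}{r^2}-\alpha\delta\ge-\frac14\|x-u\|^2-2\alpha\delta .
\end{align*}
As in (b), the new potential is at least
\[
W_*-2\alpha\delta+\min_x\big\{\tfrac12\|x-y\|^2+\tfrac14\|x-u\|^2\big\}\ge W_*-2\alpha\delta+\tfrac16\|y-u\|^2 .
\]

(d) Resetting the models when $b=0$ does not change $W$. Let $W^+$ be the function after the step. Let $\overline W$ be $W$ with the term $b\,S(c(\cdot))$ linearized at $y$. By (a) and Lemma \ref{l:basic}, $\overline W(x)\ge W_*+\frac12\|x-y\|^2$ on $Q$. Convexity of $S$ gives
\[
S(c^+(x))\ge s_t+\ip{p}{c(x)-c(y)}+\ip{p}{c^+(x)-c(x)} .
\]
We multiply this by $b+h$ and insert it into $W^+$. Since $\|F(u)+\sum_ip_i\nabla c_i\|_*\le\Gamma$,
\begin{align}
W^+(x)&\ge\overline W(x)+h\Big\langle F(u)+\sum_ip_i\nabla c_i,\,x-y\Big\rangle+(b+h)\ip{p}{c^+(x)-c(x)}\notag\\
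&\ge W_*-h^2\Gamma^2+\Big[\tfrac14\|x-y\|^2+(b+h)\ip{p}{c^+(x)-c(x)}\Big].\label{step}
\end{align}
Here $h^2\Gamma^2\le h\delta$. If no model is updated, so that $c^+=c$, the bracket is nonnegative and we put $\zeta_t=0$. This settles the case $b=0$, in which $\Delta_t=0$.

Let $b>0$ and $\omega_i=(b+h)p_i\theta_i$. Then $\omega_i\le1/(8\mathcal L)$ and $\pi_i\omega_i=4hp_i$. If $i$ is drawn and $e_i>\delta$, then by Lemma \ref{l:model} the bracket in \eqref{step} equals
\begin{align*}
\tfrac14\|x-y\|^2+\omega_i\big(e_i+\ip{d_i}{x-y}\big)&\ge\omega_ie_i-\omega_i^2\|d_i\|_*^2\\
&\ge\omega_ie_i-4\mathcal L\omega_i^2(e_i+\delta)\ge\tfrac12\omega_i(e_i-\delta).
\end{align*}
In this case we let $\zeta_t$ be the last expression. Using Lemma \ref{l:model} again,
\[
\Ex_t\zeta_t=\frac12\sum_i\pi_i\omega_i\max\{e_i-\delta,0\}\ge2h\sum_ip_ie_i-2h\delta\ge h(\Delta_t-2\delta).
\]
\qed
\end{proof}

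\begin{lemma}\label{l:upper}
Consider any moment between operations. For each productive step $t$ made so far, let $v_t$ be the value $F(\bar u)$ computed by the first \textsc{Renew} after it, or $v_t=F(u)$ if there has been none. Then for all $x\in Q$,
\begin{equation}\label{upper}
W_*\le3R^2+\sum_th_t\big[\ip{v_t}{x-y_t}+\Phi_t(x)-s_t\big].
\end{equation}
\end{lemma}

\begin{proof}
Let $U=W+V(\cdot,u)+V(\cdot,w)$, so that $W_*\le U(x)$. Initially $U=3V(\cdot,x_0)\le3R^2$, and \textsc{Merge} does not change $U$. The remaining terms of $U$ are of two kinds.

First, step $t$ adds $h_t(\ip{F(u)}{x-y_t}-s_t)$. The correction made by \textsc{Renew} equals $\sum h_t\ip{F(\bar u)-F(u)}{x-y_t}$, summed over the steps since the previous \textsc{Renew}. It thus replaces $F(u)$ by $v_t$ in these terms.

Second, each epoch contributes $b\,S(c(x))$ or, once closed, a linearization of this convex function. Since $c_i\le f_i$, either is at most $\sum h_t\Phi_t(x)$, summed over the epoch. \qed
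\end{proof}

\subsection{Proof of Theorem \ref{th:pen}}\label{p:pen}

\begin{proof}
\emph{Termination.} The total weight of the productive steps never exceeds $\sum_k\tau A_k=A-A_0$, and $A\delta=R^2$. Let $J_F$ count the operations \textsc{Renew} performed with $\|y-u\|>r$, and let $J_g$ count the operations \textsc{Merge}$(w)$. Initially $W_*=0$. By Lemma \ref{l:gain}, at every moment between operations,
\begin{equation}\label{lower}
W_*\ge\frac{r^2}{6}J_F+\frac{\rho^2}{4}J_g+\sum_t\zeta_t-3R^2 .
\end{equation}
Each $\Phi_t$ is $M_g$-Lipschitz on $Q$ and $\Delta_t\le\gamma$, so \eqref{upper} gives $W_*\le3R^2+A(\Gamma D+\gamma)$. As $\zeta_t\ge0$, both $J_F$ and $J_g$ are bounded by a nonrandom constant. Every other \textsc{Renew}, except the final one, has $\alpha\ge r^2/(2\delta)$, so there are at most $2R^2/r^2$ of them.

If an epoch has a second step, then its first step did not end the stage and had weight $\bar h$. Consequently every productive step, except the last one of a stage, has weight at least $\bar h/(8m)$. The number of operations is therefore bounded by a nonrandom constant. In particular, we may sum the conditional expectations $\Ex_t$ over $t$.

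\emph{The certificate.} We apply \eqref{upper} at the end of the run. For the steps that belong to one \textsc{Renew}, monotonicity gives
\[
\sum h_t\ip{v_t}{x-y_t}=\alpha\ip{F(\bar u)}{x-\bar u}\le\alpha\ip{F(x)}{x-\bar u}=\sum h_t\ip{F(x)}{x-y_t}.
\]
Since $A_k\bar x_k=A_{k-1}\bar x_{k-1}+\sum_{t\in I_k}h_ty_t$, summation yields
\begin{equation}\label{Fpart}
\sum_th_t\ip{v_t}{x-y_t}\le A_0\ip{F(x)}{x_0-x}-A\ip{F(x)}{\bar x-x}.
\end{equation}
Next, $\sum_{t\in I_k}h_t=\tau A_k$, and convexity of $G$ gives
\[
\sum_{t\in I_k}h_t\Phi_t(x)=A_kG(T_k(x))\le A_{k-1}G(\bar x_{k-1})+(A_k-A_{k-1})G(x).
\]
We sum over $k$ and use the definition of $Z$:
\begin{equation}\label{Gpart}
\sum_th_t\big[\Phi_t(x)-s_t\big]\le Z+A_0\big[G(x_0)-G(x)\big]-A\big[G(\bar x)-G(x)\big].
\end{equation}
We have $A_0\le A\exp(-\Lambda)\le R/(2\Gamma)$ and $\|x-x_0\|\le\sqrt2R$. So the terms with $A_0$ in \eqref{Fpart} and \eqref{Gpart} add up to at most $R^2$. Now \eqref{upper} gives
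\begin{equation}\label{key}
A\big[\ip{F(x)}{\bar x-x}+G(\bar x)-G(x)\big]\le4R^2+Z-W_*\qquad\forall x\in Q .
\end{equation}
As $g\le G\le g+\delta$, this proves \eqref{cert}.

The point $\bar x_k$ is the mean of the points $T_k(y_t)$, $t\in I_k$, with weights $h_t/(\tau A_k)$. Hence $\bar x\in Q$, and we may take $x=\bar x$ in \eqref{key}. This gives $W_*-Z\le4R^2$, and so $\mathcal E\ge\delta$.

\emph{Expectations.} By Jensen's inequality, $A_kG(\bar x_k)\le\sum_{t\in I_k}h_t\Phi_t(y_t)$, whence $Z\le\sum_th_t\Delta_t$. Lemma \ref{l:gain}(d) then gives $\Ex\sum_t\zeta_t\ge\Ex Z-2R^2$. Together with \eqref{lower},
\[
\frac{r^2}{6}\Ex J_F+\frac{\rho^2}{4}\Ex J_g-5R^2\le\Ex(W_*-Z)\le4R^2 .
\]
It follows that $\Ex\,\mathcal E\le10\delta$ and
\[
\Ex J_F\le\frac{54R^2}{r^2},\qquad \Ex J_g\le\frac{36R^2}{\rho^2}=144\,\tau^2K^2\Lambda^2 .
\]

\emph{Operator calls.} There is one initial call, and there are two for each \textsc{Renew}. The expected total is at most
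\[
1+2\big(\Ex J_F+2R^2/r^2+1\big)\le3+112\,R^2/r^2=3+112\,\kappa_F^{2/(1+\nu)} .
\]

\emph{Constraint calls.} The values $G(\bar x_k)$ cost $mN$ calls. There are at most $N+J_g$ epochs, and the first step of each costs $m$ calls. For any other productive step, the conditional expected cost is the sum \eqref{pi}. Over these steps of one epoch,
\[
\sum\frac{h}{b+h}\le\sum\ln\frac{b+h}{b}\le\max\Big\{0,\ln\frac{A}{\bar h}\Big\}\le7\Lambda,
\]
because $A/\bar h=\max\{(\Gamma R/\delta)^2,\,2\kappa_F^{2/(1+\nu)},\,64\mathcal LA\}\le64\exp(2\Lambda)$. Put $\bar m=m\Lambda^3$. As $N\le2\Lambda/\tau$, the expected number of calls is at most
\[
mN+29m\Lambda(N+\Ex J_g)+32\mathcal LA=O\Big(\frac{\bar m}{\tau}+\bar m\tau^2K^2+\tau^{\frac{2\mu}{1+\mu}}K^2\Big).
\]
By the choice of $\tau$,
\[
\frac{\bar m}{\tau}\le2\mathcal N_\mu(\bar m,\kappa_g),\qquad \bar m\tau^2K^2\le\bar mK^{2/3},\qquad \tau^{\frac{2\mu}{1+\mu}}K^2\le(\bar m^\mu\kappa_g)^{\frac{2}{1+3\mu}} .
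\]
Each of the three terms is thus $O(\mathcal N_\mu(\bar m,\kappa_g))$. \qed
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}\label{p:main}

\begin{proof}
The maximum of $0,g_1,\dots,g_m$ is $g_+$, and $20\delta=\eta/2$. By Theorem \ref{th:pen} and Remark \ref{r:repeat}, the computation of $z_j$ ends with probability one, and
\begin{equation}\label{zj}
\ip{F(x)}{z_j-x}\le\lambda_j\Big(\frac\eta2-g_+(z_j)+g_+(x)\Big)\qquad\forall x\in Q .
\end{equation}
If the algorithm stops in its first line, \eqref{out} follows from $\lambda_0\eta/2=\varepsilon$.

Otherwise $g(z_0)>\eta$. Taking $j=n$ and any $x\in X$ in \eqref{zj}, we get
\[
g_+(z_n)\le\eta/2+L_FD/\lambda_n\le\eta .
\]
So the bisection can keep a lower index with $g>\eta$ and an upper index with $g\le\eta$ until they are adjacent. No monotonicity in the index is needed for this.

Convexity gives $g(\widehat x)\le\eta$. Let $\lambda=\lambda_{j-1}$, so that $\widehat\lambda=2\lambda$. We average \eqref{zj} for $j-1$ and $j$ with weights $\vartheta$ and $1-\vartheta$:
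\begin{align*}
\ip{F(x)}{\widehat x-x}&\le\lambda(2-\vartheta)\Big(\frac\eta2+g_+(x)\Big)-\lambda\big[\vartheta g_+(z_{j-1})+2(1-\vartheta)g_+(z_j)\big]\\
&\le\lambda\eta+2\lambda g_+(x)-\lambda\eta=\widehat\lambda\,g_+(x).
\end{align*}
This proves \eqref{out}.

At most $2+\lceil\log_2n\rceil$ points $z_j$ are computed, with distinct indices and fresh randomness. In the computation of $z_j$, the parameters of Algorithm \ref{alg1} satisfy
\[
\kappa_F=20\cdot2^{-j}\widehat\kappa_F,\qquad \kappa_g=40\widehat\kappa_g,\qquad \frac{\Gamma R}{\delta}\le\frac{20L_FR}{\varepsilon}+\frac{40M_gR}{\eta},
\]
and so $\Lambda=O(\widehat\Lambda)$. Given the past, this computation costs in expectation
\[
O\big(1+2^{-j}\,\widehat\kappa_F^{\,2/(1+\nu)}\big)\ \text{operator calls and}\ O\big(\mathcal N_\mu(m\widehat\Lambda^3,\widehat\kappa_g)\big)\ \text{constraint calls}.
\]
Summing over the computed points and using $\sum_j2^{-j}\le2$ gives both counts. \qed
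\end{proof}

\section{Appendix 2: Proof of Theorem \ref{th:low}}\label{p:low}

\begin{proof}
After rescaling $F$ and the $g_i$, we may assume $\varepsilon=\eta=1/3$. Put
\[
K=(\kappa/6)^{\frac1{1+\mu}},\qquad P=(m^\mu\kappa/6)^{\frac2{1+3\mu}} .
\]
If $P\le mK^{2/3}$, let $(M,L)=(K,K^2)$. Otherwise let $(M,L)=(\sqrt P,P^2/m)$. In both cases $M^{1-\mu}L^\mu=\kappa/6$, $\min\{M,L\}\ge K^{1/3}$ and $M\le m\kappa$. For large $\kappa_0$, Proposition \ref{pr:low} therefore applies, and its bound is at least
\[
N_0=c_0\max\{mK^{2/3},P\}.
\]

Given functions $\varphi_i$ as in that proposition, let $\varphi=\max_i\varphi_i$. Let $Q$ be the product of the unit ball and $[-1,1]$, with $\psi=\frac12\|\cdot\|_2^2$, $x_0=0$ and $R=1$. Define
\[
F(x,s)=(0,M),\qquad g_i(x,s)=\varphi_i(x)-\varphi(0)-Ms .
\]
The linearization error of $g_i$ at distance $\xi$ is at most
\[
\min\{2M\xi,\,L\xi^2/2\}\le2M^{1-\mu}L^\mu\xi^{1+\mu}.
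\]
So \eqref{ag} holds with $H_\mu=\kappa/3$ and $M_g=2M$, and $\widehat\kappa_g=\kappa$. With $L_F=M$ and $L_\nu=1$ we have $\widehat\Lambda+n=O(\ln(m\kappa))$.

Let $x^*$ minimize $\varphi$ on the ball, and let $s^*=(\varphi(x^*)-\varphi(0))/M\in[-1,0]$. Then $(x^*,s^*)\in X$. Hence every $(\frac13,\frac13)$-solution $(\widehat x,\widehat s)$ satisfies
\[
\varphi(\widehat x)\le\varphi(0)+M\widehat s+\tfrac13\le\varphi(0)+Ms^*+\tfrac23=\varphi(x^*)+\tfrac23 .
\]

An algorithm for \eqref{vi} thus yields one for minimizing $\varphi$. It spends $m$ queries on $\varphi(0)$, one query on each constraint call, and a last query at $\widehat x$, whose error is below $1$. By Proposition \ref{pr:low}, on some instance there are at least $N_0-m-1$ constraint calls with probability at least $1/2$. For large $\kappa_0$ we have $N_0\ge2(m+1)$. The expected number of calls is then at least $N_0/4\ge c_1\mathcal N_\mu(m,\kappa)$. \qed
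\end{proof}

\begin{thebibliography}{99}
\bibitem{Xu} Xu, Y.: First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems. SIAM J. Optim. 32, 1759--1790 (2022)
\end{thebibliography}

\end{document}
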